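\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\SSB}{\mathit{SSB}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\ymin}{y_{\mathsf{min}}}
\newcommand{\Blim}{B_{\mathsf{lim}}}

\begin{document}

\title{Viability estimates for monotone bioeconomic models:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Lara, Gajardo and Ram\'irez estimated the viability kernel of a monotone
harvest model having a least and a greatest control, under constraints of
production or of preservation type. We give a short, self-contained proof of
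their estimates. The control that drives the state is separated from the control
that enters the constraints, and all the inclusions are read off one set-valued
map, monotone in each argument. We then obtain their maximal sustainable
thresholds, for an age class model with Beverton--Holt recruitment, from a single
decreasing orbit. This needs no norm estimate, covers a case left out of the
original argument, and replaces their contraction hypothesis by a weaker one,
which holds automatically unless recruitment is linear.
\end{abstract}

\section{Introduction}

We consider a system $x(t+1)=G(x(t),u(t))$, $t\in\NN$, in which a stock
$x(t)\in\XX$ is harvested with an effort $u(t)\in\UU$, and the pair $(x(t),u(t))$
is required to stay in a given set $\DD$. The initial stocks for which this can
be achieved form the viability kernel $\VV(G,\DD)$ \citep{Aubin}. For monotone
dynamics, monotone constraints and a control set with a least and a greatest
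element, the main theorem of \citet[Proposition~1]{DGR} places this kernel
between kernels of uncontrolled systems. Those authors deduce an emptiness test
and, from it, bounds on the catches and spawning biomass that a fishery can
sustain.\footnote{Numbering and comments refer to the 2009 preprint. Of the later
journal article \citep{DGR11}, we have seen only the abstract.}

The original proof imports a comparison theorem for viability kernels
\citep[Proposition~11]{DDGR}, describes two intermediate kernels by projecting
$\DD$ onto the state space, and then makes one computation for each type of
constraint. Two later results are close to it. \citet[Theorem~7]{DGV} compare
kernels in continuous time for conic preorders, again by way of an auxiliary
control system. \citet[Theorem~5]{SA} show that minimal inputs suffice for
monotone systems with disturbances, when the state constraint is monotone and
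separate from the input constraint.

Our proof of the main theorem uses no imported result, intermediate kernel or
projection. It consists of one definition and a one-line induction. We allow two
control sequences, one in the dynamics and one in the constraints. The kernel
then corresponds to the diagonal of a square, and its four estimates to the four
corners. For the fishery, the original argument establishes a contraction in the
$\ell^1$ norm, using the mean value theorem and concavity. We replace it by the
remark that a large population with the equilibrium age profile can only
decrease. The emptiness test keeps its original proof, but the application no
longer depends on it.

The ingredients are classical. The induction is the comparison principle for
monotone control systems (see \citealp{AS}). Viewing an object as the diagonal of
a separately monotone function of two variables is the device used for
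decomposable maps by \citet{GH} and \citet{Smith}. Iterating from a point that
lies above its image is standard for monotone maps (see \citealp{HS}). Our
contribution is to use them to shorten the proofs.

Sect.~\ref{sec:models} fixes the definitions. The estimates are proved in
Sect.~\ref{sec:estimates}, and Sect.~\ref{sec:fishery} treats the fishery.

\section{Viability and monotone bioeconomic models}
\label{sec:models}

The setting is that of \citet{DGR}, with initial time $0$.

\subsection{Discrete time viability}

Let $\XX\subset\RR^{n}$, $\UU\subset\RR^{m}$ and $G:\XX\times\UU\to\XX$. The
trajectory issued from $x\in\XX$ under a control sequence $u\in\UU^{\NN}$ is
\[
X_0(x,u)=x,\qquad X_{t+1}(x,u)=G\big(X_t(x,u),u(t)\big).
\]
The \emph{viability kernel} of an \emph{acceptable set}
$\DD\subset\XX\times\UU$ is
\[
\VV(G,\DD):=\big\{x\in\XX \mid \exists u\in\UU^{\NN},\ \forall t\in\NN,\
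\big(X_t(x,u),u(t)\big)\in\DD\big\}.
\]

\subsection{Monotone models}

Vectors and sequences are ordered componentwise, and the words
\emph{increasing} and \emph{decreasing} are meant in the wide sense.

\subsubsection*{Dynamics and controls}

A \emph{monotone bioeconomic dynamics} is a map $G$ that is increasing in the
state and decreasing in the control. We write $u^\flat$ and $u^\sharp$ for the
least and greatest elements of $\UU$, and also for the corresponding constant
sequences. The maps $G^\flat:=G(\cdot,u^\flat)$ and
$G^\sharp:=G(\cdot,u^\sharp)$ are regarded as dynamics that ignore the control.

\subsubsection*{Acceptable sets}

We call $\DD$
\begin{itemize}
\item a \emph{production} acceptable set if $(x,u)\in\DD$, $x'\ge x$ and
$u'\ge u$ imply $(x',u')\in\DD$;
\item a \emph{preservation} acceptable set if $(x,u)\in\DD$, $x'\ge x$ and
$u'\le u$ imply $(x',u')\in\DD$.
\end{itemize}
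Here $(x',u')$ ranges over $\XX\times\UU$. We put
$\DD^\flat:=\DD\cap(\XX\times\{u^\flat\})$ and
$\DD^\sharp:=\DD\cap(\XX\times\{u^\sharp\})$. A subset of $\XX$ is an
\emph{upper set} if, along with any state, it contains all larger states.

\section{Estimates of the viability kernel}
\label{sec:estimates}

Here is the main theorem of \citet{DGR}, with its hypotheses and conclusions
unchanged.

\begin{proposition}\label{pr:main}
Let $G$ be a monotone bioeconomic dynamics, and let $\UU$ have a least element
$u^\flat$ and a greatest element $u^\sharp$.
\begin{enumerate}
\item For a production acceptable set $\DD$,
\begin{equation}\label{eq:prod}
\VV(G^\sharp,\DD^\flat)\subseteq
\VV(G^\flat,\DD^\flat)\cup\VV(G^\sharp,\DD^\sharp)\subseteq
\VV(G,\DD)\subseteq\VV(G^\flat,\DD^\sharp).
\end{equation}
\item For a preservation acceptable set $\DD$,
\begin{equation}\label{eq:pres}
\VV(G^\sharp,\DD^\sharp)\subseteq\VV(G,\DD)=\VV(G^\flat,\DD^\flat).
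\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For two control sequences $u,v$, let
\[
W(u,v):=\big\{x\in\XX\mid \forall t\in\NN,\ \big(X_t(x,u),v(t)\big)\in\DD\big\}.
\]
By the definition of a kernel,
\begin{equation}\label{eq:diag}
\VV(G,\DD)=\bigcup_{u}W(u,u),\qquad
\VV(G^i,\DD^j)=W(u^i,u^j)\quad\text{for } i,j\in\{\flat,\sharp\}.
\end{equation}
The map $X_t$ is increasing in $x$ and decreasing in $u$: this is true of $X_0$,
and passes from $X_t$ to $X_{t+1}=G(X_t,u(t))$. Hence $W(u,v)$ is an upper set
that shrinks as $u$ increases. As $v$ increases, it grows in the production case
and shrinks in the preservation case. Therefore
$W(u^\sharp,u^\flat)\subseteq W(u^\flat,u^\flat)$ and, for every $u$,
\[
W(u,u)\subseteq W(u^\flat,u^\sharp)\ \text{ (production)},\qquad
W(u,u)\subseteq W(u^\flat,u^\flat)\ \text{ (preservation)}.
\]
The remaining inclusions in \eqref{eq:prod} and \eqref{eq:pres} hold because
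$W(u^\flat,u^\flat)$ and $W(u^\sharp,u^\sharp)$ are terms of the union in
\eqref{eq:diag}.
\end{proof}

For completeness, we include the emptiness test of \citet[Corollary~1]{DGR},
with their limiting argument.

\begin{corollary}\label{cor}
Under the assumptions of Proposition~\ref{pr:main}, let
$\DD=\{(x,u)\mid \mathcal L_i(x,u)\ge l_i,\ i=1,\dots,p\}$, where each
$\mathcal L_i$ is upper semicontinuous in $x$. Suppose that $G^\flat$ has a fixed
point $\overline x$ such that, for some norm and some $L\in[0,1)$,
\begin{equation}\label{eq:contr}
\|G^\flat(x)-\overline x\|\le L\|x-\overline x\|
\quad\text{for all }(x,u)\in\DD.
\end{equation}
\begin{enumerate}
\item For a production acceptable set, $\VV(G,\DD)\ne\emptyset$ implies
$\mathcal L_i(\overline x,u^\sharp)\ge l_i$ for all $i$.
\item For a preservation acceptable set, $\VV(G,\DD)\ne\emptyset$ if and only if
$\mathcal L_i(\overline x,u^\flat)\ge l_i$ for all $i$.
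\end{enumerate}
\end{corollary}

\begin{proof}
Let $v=u^\sharp$ in the first case and $v=u^\flat$ in the second. By
Proposition~\ref{pr:main}, the $G^\flat$-orbit $(x_t)$ of a point of the kernel
satisfies $(x_t,v)\in\DD$ for all $t$. Then $x_t\to\overline x$ by
\eqref{eq:contr}, so that
$\mathcal L_i(\overline x,v)\ge\limsup_t\mathcal L_i(x_t,v)\ge l_i$. Conversely,
if $(\overline x,u^\flat)\in\DD$, then
$\overline x\in W(u^\flat,u^\flat)\subseteq\VV(G,\DD)$.
\end{proof}

\section{Application to an age-structured fishery}
\label{sec:fishery}

We now derive the fishery thresholds of \citet{DGR} directly from
Proposition~\ref{pr:main}.

\subsection{The age class model}

The state $N\in\XX=\RR_+^A$ lists the abundances of $A\ge2$ age classes. The
control is a fishing effort
$\lambda\in\UU=[\lambda^\flat,\lambda^\sharp]\subset\RR_+$. Class $a$ has weight
$w_a>0$, mature fraction $\gamma_a\ge0$, and natural and fishing mortality rates
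$M_a,F_a\ge0$ with $M_a+\lambda^\flat F_a>0$. (The last inequality is implied by
the original hypothesis \eqref{eq:old} below.) With the survival rates
$\sigma_a(\lambda):=e^{-(M_a+\lambda F_a)}$ and the spawning stock biomass
$\SSB(N):=\sum_a\gamma_aw_aN_a$, the dynamics is
\begin{equation}\label{eq:dyn}
\begin{aligned}
G_1(N,\lambda)&=\varphi\big(\SSB(N)\big),\\
G_a(N,\lambda)&=\sigma_{a-1}(\lambda)N_{a-1},\qquad 1<a<A,\\
G_A(N,\lambda)&=\sigma_{A-1}(\lambda)N_{A-1}+\pi\,\sigma_A(\lambda)N_A,
\end{aligned}
\end{equation}
where $\pi\in\{0,1\}$ tells whether the oldest fish are carried over. Recruitment
follows the Beverton--Holt law
\[
\varphi(B)=\frac{B}{\alpha+\beta B},\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0,
\]
understood as the constant $1/\beta$ when $\alpha=0$.

\subsection{The acceptable set}

The Baranov yield is
\[
Y(N,\lambda):=\sum_{a=1}^A w_a\,\frac{\lambda F_a}{\lambda F_a+M_a}\,
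\big(1-\sigma_a(\lambda)\big)N_a .
\]
Two thresholds $\ymin$ and $\Blim$ define the closed set
\[
\DD:=\{(N,\lambda)\in\XX\times\UU\mid Y(N,\lambda)\ge\ymin,\ \SSB(N)\ge\Blim\}.
\]

\subsection{Monotonicity and equilibria}

Each term of $Y$ is a product of nonnegative factors increasing in
$(N,\lambda)$, and $\SSB$ is increasing, so $\DD$ is a production acceptable set.
Since $\varphi$ is continuous and increasing, $G$ is a continuous monotone
bioeconomic dynamics.

We recall the usual equilibrium quantities \citep{QD}, all taken at the effort
$\lambda^\flat$, and we abbreviate $\sigma_a=\sigma_a(\lambda^\flat)$. The age
profile $s$ is the vector with positive entries determined by
\begin{equation}\label{eq:s}
s_1=1,\qquad s_a=\sigma_{a-1}s_{a-1}\quad(1<a<A),\qquad
s_A=\sigma_{A-1}s_{A-1}+\pi\sigma_As_A ,
\end{equation}
and $R:=\SSB(s)$ is the spawning biomass per recruit. Comparing \eqref{eq:dyn}
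with \eqref{eq:s}, we see that every fixed point of $G^\flat$ is a multiple of
$s$, and that
\begin{equation}\label{eq:ray}
G^\flat(zs)=\big(\varphi(Rz),\,zs_2,\dots,zs_A\big)\qquad\text{for } z\ge0.
\end{equation}
The reference equilibrium is $\Nbar:=Zs$, where
$Z:=\max\{0,(R-\alpha)/(\beta R)\}$ if $\beta R>0$, and $Z:=\varphi(0)$
otherwise. In particular, $Z=0$ when $\beta=0$.

\subsection{Maximal sustainable thresholds}

Proposition~2 of \citet{DGR} asserts the implication \eqref{eq:thr} below under
the hypothesis
\begin{equation}\label{eq:old}
\varphi'\big(\SSB(\Nbar)\big)\max_a\gamma_aw_a+\max_a\sigma_a<1 .
\end{equation}

\begin{proposition}\label{pr:fish}
In the model above, assume that
\begin{equation}\label{eq:new}
\beta>0\quad\text{or}\quad R<\alpha ,
\end{equation}
which is the case whenever \eqref{eq:old} holds. Then
\begin{equation}\label{eq:thr}
\ymin>Y(\Nbar,\lambda^\sharp)\ \text{ or }\ \Blim>\SSB(\Nbar)
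\quad\Longrightarrow\quad \VV(G,\DD)=\emptyset .
\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:scalar}
\varphi(Rz)<z\qquad\text{for all } z>Z .
\end{equation}
Indeed, for $R>0$ this reads $R<\alpha+\beta Rz$, which follows from
\eqref{eq:new} and the definition of $Z$; for $R=0$ the left side is $Z$.

Suppose that the kernel is not empty. By Proposition~\ref{pr:main}, neither is
the upper set $W(\lambda^\flat,\lambda^\sharp)$, which therefore contains $zs$
for some $z>Z$. So the $G^\flat$-orbit $N(t)$ of $zs$ satisfies
$(N(t),\lambda^\sharp)\in\DD$ for all $t$. By \eqref{eq:ray} and
\eqref{eq:scalar}, $N(1)\le N(0)$. As $G^\flat$ is increasing and continuous, the
orbit decreases in $\RR_+^A$ to a fixed point $z^*s$. Now $\varphi(Rz^*)=z^*$
forces $z^*\le Z$, that is, $z^*s\le\Nbar$. Since $\DD$ is closed, it contains
$(z^*s,\lambda^\sharp)$, and hence $(\Nbar,\lambda^\sharp)$. This proves
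\eqref{eq:thr}.

Finally, suppose that \eqref{eq:old} holds and $\beta=0$. With
$c=\max_a\gamma_aw_a$ and $\rho=\max_a\sigma_a$, this means $c<\alpha(1-\rho)$.
Adding the equations \eqref{eq:s} gives $\sum_as_a\le1+\rho\sum_as_a$. Thus
$R\le c\sum_as_a\le c/(1-\rho)<\alpha$, and \eqref{eq:new} holds.
\end{proof}

\begin{remark}
Condition \eqref{eq:new} is also necessary for \eqref{eq:thr} to hold for all
thresholds. If $\beta=0$ and $R\ge\alpha$, then $G^\flat(s)\ge s$ by
\eqref{eq:ray}, so the orbit of $s$ increases. Thus $s$ is viable for $\ymin=0$
and $\Blim=R$, although $R>0=\SSB(\Nbar)$.
\end{remark}

\begin{remark}
The proof in \citet{DGR} checks \eqref{eq:contr} only when $\Blim>\SSB(\Nbar)$.
When the yield threshold alone is too high, \eqref{eq:contr} can fail at $\Nbar$
for every norm, even under \eqref{eq:old}. Take $A=2$, $\pi=0$, $\UU=[0,1]$ and
\[
M=(\ln2,\ln2),\quad F=(1,0),\quad\gamma=(0,1),\quad w=(2,2),\quad
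\alpha=\tfrac18,\quad\beta=\tfrac78 .
\]
Then $R=Z=1$, $\Nbar=(1,\frac12)$, and the left side of \eqref{eq:old} equals
$\frac34$. Let $\Blim=0$ and $\ymin=2Y(\Nbar,1)>0$. The state $N=(2,0)$ satisfies
$(N,1)\in\DD$ and $G^\flat(N)=(0,1)$, so that
$G^\flat(N)-\Nbar=-(N-\Nbar)$. Corollary~\ref{cor} does not apply at $\Nbar$ to
this acceptable set, whereas Proposition~\ref{pr:fish} does.
\end{remark}

\subsection{The Chilean sea bass}

For this stock, \citet{DGR} use the model \eqref{eq:dyn} with
$\beta=4.65\cdot10^{-7}$. As $\beta>0$, Proposition~\ref{pr:fish} applies to both
thresholds, and there is no need to evaluate \eqref{eq:old}. They report
$15\,166$ tons for $Y(\Nbar,\lambda^\sharp)$ and $56\,521$ tons for
$\SSB(\Nbar)$; we have not recomputed these values.

\section{Conclusion}

Once the two roles of the control are separated, the kernel estimates of
De Lara, Gajardo and Ram\'irez reduce to the monotonicity of the sets $W(u,v)$.
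In the Beverton--Holt age class model, the fact that these are upper sets lets
one start from a large multiple of the equilibrium age profile. Under
\eqref{eq:new}, its orbit decreases, and the limit gives the production and
preservation thresholds together.

\end{document}
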